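# A Short Proof of the Tracking Bound for the Feedback-Based Regularized Primal-Dual Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tang, Dall'Anese, Bernstein and Low bounded the error with which a regularized primal-dual gradient method, driven by noisy measurements, tracks a Karush-Kuhn-Tucker trajectory of a time-varying nonconvex problem. Their theorem assumes twice continuously differentiable data, constraints affine in the measured output, a local contraction condition, small enough drift, regularization bias and noise, and a nearby initial point. This paper gives a short, complete proof of that theorem, with the same hypotheses and the same contraction factor. The update is written as an average of the identity and a map that does not depend on the step size, and two elementary inequalities for that map give the result. The proof also shows that the constant $\sqrt2$ in the theorem can be replaced by $1$. An example shows that no smaller constant is valid in general.

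## I. INTRODUCTION

The subject of this paper is the sequence of possibly nonconvex problems

$$
\min_{x\in\mathcal X_t}\ c_t(x)\qquad\text{s.t.}\quad f_t(x):=H_t\,y_t(x)+\beta_t\le 0, \tag{1}
$$

indexed by $t\in\mathcal T=\{0,\dots,T\}$. Here $x$ is the input of a system and $y_t(x)$ is its output, which is observed through noisy measurements. Tang, Dall'Anese, Bernstein and Low [1] proposed to follow a trajectory of Karush-Kuhn-Tucker (KKT) points of (1) by taking one regularized primal-dual gradient step at each time. Their main result [1, Theorem 1] gives explicit conditions under which iterates that start near the trajectory remain near it.

The argument sketched in [1] expands the squared primal and dual errors with the step size, the curvature, the regularization bias and the noise all present, and then controls the resulting cross terms. The proof given here separates these effects before estimating anything. After a change of units, the update and the KKT conditions are both instances of

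$$
z\ \longmapsto\ \mathcal P\big((1-\tau)z+\tau\Phi(z)+\text{a bounded shift}\big),
$$

where $\mathcal P$ is a projection and $\Phi$ does not depend on the step size $\tau$. One triangle inequality removes the shifts. It then suffices to bound one inner product and one norm involving $\Phi$, and the contraction factor of [1] comes out exactly.

The tools are classical. Averaged iterations go back to Krasnosel'skii [2]. Deriving a contraction from an inner-product bound and a Lipschitz bound is Zarantonello's method [3], and the variant used here appears in Verma's fixed-point theorem for generalized pseudocontractions [4]; see also [5, Ch. 3]. For convex problems with measurement feedback, Bernstein, Dall'Anese and Simonetto [6] obtain tracking bounds from strong monotonicity and Lipschitz continuity of the saddle operator. Section IV shows why that route, applied directly, does not recover the factor of [1]. From [1] itself we keep the fixed-point form of the KKT conditions, the splitting of the gradient at the optimal multiplier, the cancellation of the coupling terms up to a Taylor remainder, and the final induction. The contribution of this paper is the reduction of the theorem, with no loss in its constants, to the classical averaging computation. No result from these works is assumed in the proof.

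The closest related result is [7, Theorem 3.2], by the authors of [1]. It concerns a model-based iteration and a different contraction factor, and its error term carries a parameter-dependent constant in $[1,\sqrt2]$. A proximal version of the method is studied in [8], and Vaquero and Cortés [9] analyze a different, continuous-time scheme. We do not reprove those results or compare against their proofs. For the feedback theorem, the shortest earlier argument known to us is the one in [1].

## II. PROBLEM SETTING AND ALGORITHM

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $J_F$ for the Jacobian of a map $F$. For a nonempty closed convex set $C$, the projection onto $C$ is $\mathcal P_C$, and the normal cone at $p\in C$ is $N_C(p)=\{q: q^\top(p'-p)\le0\ \ \forall p'\in C\}$.

Three textbook facts are used:

- $\mathcal P_C$ is nonexpansive.
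- $\mathcal P_C(p+q)=p$ whenever $q\in N_C(p)$.
- If $F$ is continuously differentiable and $\|J_F\|\le K$ on the segment $[x,x']$, then $\|F(x)-F(x')\|\le K\|x-x'\|$ (the mean value inequality).

### B. Time-Varying Problem

For each $t$, the set $\mathcal X_t\subset\mathbb R^n$ is compact and convex, the functions $c_t:\mathbb R^n\to\mathbb R$ and $y_t:\mathbb R^n\to\mathbb R^k$ are twice continuously differentiable, $H_t\in\mathbb R^{m\times k}$, and $\beta_t\in\mathbb R^m$. The Lagrangian is $L_t(x,\lambda)=c_t(x)+\lambda^\top f_t(x)$.

Fix any trajectory of KKT points $z_t^*=(x_t^*,\lambda_t^*)\in\mathcal X_t\times\mathbb R_+^m$, so that

$$
-\nabla_xL_t(z_t^*)\in N_{\mathcal X_t}(x_t^*),\qquad f_t(x_t^*)\in N_{\mathbb R^m_+}(\lambda_t^*). \tag{2}
$$

The second inclusion says that $f_t(x_t^*)\le0$ and $\lambda_t^{*\top}f_t(x_t^*)=0$. Feasibility and a constraint qualification are assumed in [1] to ensure that such a trajectory exists. They play no further role.

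### C. Feedback-Based Iteration

Given $\nu,\epsilon>0$ and $\tau\in(0,1]$, the method of [1] generates $\tilde z_t=(\tilde x_t,\tilde\lambda_t)$ for $t\ge1$ by

$$
\tilde x_t=\mathcal P_{\mathcal X_t}\big(\tilde x_{t-1}-\tau\nu^{-1}\nabla_xL_t(\tilde x_{t-1},\tilde\lambda_{t-1})\big), \tag{3a}
$$

$$
\tilde\lambda_t=\mathcal P_{\mathbb R_+^m}\big((1-\tau)\tilde\lambda_{t-1}+\tau\epsilon^{-1}(H_t\tilde y_t+\beta_t)\big). \tag{3b}
$$

The measurements $\tilde y_t$ are arbitrary subject to

$$
\|\tilde y_t-y_t(\tilde x_{t-1})\|\le e_y. \tag{4}
$$

## III. TRACKING ERROR ANALYSIS

Errors are measured in the norm $\|(x,\lambda)\|_{\nu,\epsilon}=(\|x\|^2+\nu^{-1}\epsilon\|\lambda\|^2)^{1/2}$. For a radius $\delta>0$, the constants of [1] are

$$
\begin{aligned}
&L_h=\sup_t\|H_t\|,\qquad M_\lambda=\sup_t\|\lambda_t^*\|,\qquad \sigma=\sup_{t\ge1}\|z_t^*-z_{t-1}^*\|_{\nu,\epsilon},\\
&L_y=\sup_{t,\ \|u\|\le\delta}\|J_{y_t}(x_t^*+u)\|,\\
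&M_y=\sup_{t,\ 0<\|u\|\le\delta}\frac{\|y_t(x_t^*+u)-y_t(x_t^*)-J_{y_t}(x_t^*+u)u\|}{\|u\|^2},\\
&\eta=\sup_{t,\ \|u\|\le\delta}\|I-\nu^{-1}\nabla^2_{xx}L_t(x_t^*+u,\lambda_t^*)\|.
\end{aligned} \tag{5}
$$

We abbreviate

$$
\ell=\frac{L_hL_y}{\sqrt{\nu\epsilon}},\qquad \mu=\frac{\delta L_hM_y}{\sqrt{\nu\epsilon}},\qquad D=\tau\sqrt{\frac{\epsilon}{\nu}}\,\big(M_\lambda+\epsilon^{-1}L_he_y\big). \tag{6}
$$

The contraction factor $\rho_{\nu,\epsilon}(\delta,\tau)$ of [1, (14)] is then

$$
\rho=\big[(1-\tau+\tau\eta)^2+\tau(1-\tau)\mu+\tau^2(\ell^2+\ell\eta)\big]^{1/2}. \tag{7}
$$

**Theorem 1:** *In the setting of Section II, let $\delta>0$ and $\kappa\ge1$ satisfy*

$$
\rho<1,\qquad \sigma\le(1-\rho)\delta-\kappa D, \tag{8}
$$

*and put*

$$
R=\frac{\rho\sigma+\kappa D}{1-\rho}. \tag{9}
$$

*If $\|\tilde z_0-z_0^*\|_{\nu,\epsilon}\le R$, then the iterates (3) satisfy $\|\tilde z_t-z_t^*\|_{\nu,\epsilon}\le R$ for all $t\in\mathcal T$.*

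The complete proof is in Appendix I.

The case $\kappa=\sqrt2$ is exactly [1, Theorem 1]. The case $\kappa=1$ weakens condition (8) and gives a smaller invariant radius whenever $D>0$.

Two changes account for the shorter proof.

1) *Bias and noise are removed before squaring.* In [1] they stay inside the square and produce two of the five terms of [1, (23)]. Handling those terms takes a further Young inequality, a comparison with $\rho$ and a completion of the square, and this is where $\sqrt2$ enters. Here one triangle inequality replaces these steps.

2) *The step size is kept out of the estimates.* In [1] the identity is merged with an averaged Hessian. This requires a separate bound for a mixed term containing the step size, the Jacobian, a matrix-valued integral and a Taylor remainder. Here that term never arises. The three summands in

$$
\rho^2=(1-\tau)^2+\tau(1-\tau)(2\eta+\mu)+\tau^2(\eta^2+\eta\ell+\ell^2), \tag{10}
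$$

which is (7) with its first square expanded, correspond to the three terms of a single square $\|(1-\tau)w+\tau g\|^2$.

## IV. ILLUSTRATIVE EXAMPLES

Neither example is needed for the proof. Both are time-invariant, with $\nu=\epsilon=1$, $e_y=0$ and $T\ge1$.

*The restriction $\kappa\ge1$ cannot be relaxed.* Given $\kappa\in[0,1)$, choose $s\in(0,1-\kappa)$ and take

$$
\mathcal X_t=[-1,1],\quad c_t(x)=\tfrac12x^2-sx,\quad y_t(x)=x,\quad H_t=s,\quad \beta_t=0,\quad\tau=1.
$$

Then $z_t^*=(0,1)$ satisfies (2), and $\eta=\mu=\sigma=0$, $\rho=\ell=s$, $D=1$. Condition (8) holds with $\delta=1/(1-s)$, and $R=\kappa/(1-s)<1$. Starting from $\tilde z_0=z_0^*$, the iteration gives $\tilde z_1=(0,0)$, whose error is $1>R$.

*The choice of map matters.* A forward step for an $\alpha$-strongly monotone, $K$-Lipschitz operator has the usual contraction bound $(1-2\tau\alpha+\tau^2K^2)^{1/2}$. Take $m=1$, $H_t=0$ and $\beta_t=-1$, and let $c_t$ be a quadratic on $\mathbb R^2$ with Hessian eigenvalues $1\pm\eta$, where $0<\eta<1$. The regularized saddle operator $(\nabla_xL_t,\ \lambda-f_t)$ has $\alpha=1-\eta$ and $K=1+\eta$, so the usual bound equals $(\rho^2+4\eta\tau^2)^{1/2}$. For $\tau=1$ and $\eta=1/2$ this is $3/2$, whereas $\rho=1/2$. The proof therefore works with $\Phi$, the identity minus this operator.

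## V. CONCLUSION

The tracking theorem of [1] follows from two inequalities for a map that does not involve the step size. The argument recovers the original contraction factor and replaces $\sqrt2$ by the best universal constant, $1$. As in [1], the result is local, requires (8), and assumes exact Jacobians and constraints that are affine in the output.

## APPENDIX I
## PROOF OF THEOREM 1

**Normalization.** Divide $c_t$ by $\nu$, divide $H_t$ and $\beta_t$ by $\sqrt{\nu\epsilon}$, and multiply all dual variables by $\sqrt{\epsilon/\nu}$. This divides $L_t$ by $\nu$, preserves (2) and (4), and turns (3) into the same iteration with $\nu=\epsilon=1$. The norm $\|\cdot\|_{\nu,\epsilon}$ becomes Euclidean, and $\eta,\ell,\mu,\sigma,D$ keep their values. We may therefore assume $\nu=\epsilon=1$.

**One step.** We claim that for $t\ge1$,

$$
\|\tilde z_{t-1}-z_t^*\|\le\delta\quad\Longrightarrow\quad\|\tilde z_t-z_t^*\|\le\rho\,\|\tilde z_{t-1}-z_t^*\|+D. \tag{11}
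$$

Drop the index $t$ from the problem data and from $z_t^*$. Write $z=(x,\lambda)=\tilde z_{t-1}$ and $w=(u,v)=z-z^*$, and assume $\|w\|\le\delta$. Define

$$
\Phi(x,\lambda)=\big(x-\nabla_xL(x,\lambda),\ f(x)\big),\qquad g=\Phi(z)-\Phi(z^*).
$$

With $\mathcal P$ the projection onto $\mathcal X\times\mathbb R^m_+$, the update (3) and the KKT conditions (2) give, respectively,

$$
\begin{aligned}
\tilde z_t&=\mathcal P\big((1-\tau)z+\tau\Phi(z)+\tau\,(0,\ H(\tilde y_t-y(x)))\big),\\
z^*&=\mathcal P\big((1-\tau)z^*+\tau\Phi(z^*)+\tau\,(0,\ \lambda^*)\big).
\end{aligned}
$$

Since $\mathcal P$ is nonexpansive and $D=\tau(L_he_y+M_\lambda)$,

$$
\|\tilde z_t-z^*\|\le\|(1-\tau)w+\tau g\|+D. \tag{12}
$$

Put $J=J_f(x)$ and $(a,b)=\Phi(x,\lambda^*)-\Phi(x^*,\lambda^*)$. As $\Phi$ is affine in $\lambda$, we have $g=(a-J^\top v,\ b)$. Because $\|u\|\le\delta$,

$$
\|a\|\le\eta\|u\|,\qquad\|b\|\le\ell\|u\|,\qquad\|J\|\le\ell,\qquad\|b-Ju\|\le\mu\|u\|.
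$$

The first two bounds are the mean value inequality on $[x^*,x]$, and the last two follow directly from (5) and (6). Using $2\|u\|\|v\|\le\|w\|^2$, we obtain

$$
\begin{aligned}
2w^\top g&=2u^\top a+2v^\top(b-Ju)\ \le\ (2\eta+\mu)\|w\|^2,\\
\|g\|^2&\le(\eta\|u\|+\ell\|v\|)^2+\ell^2\|u\|^2\ \le\ (\eta^2+\eta\ell+\ell^2)\|w\|^2.
\end{aligned}
$$

Since $0<\tau\le1$, these two inequalities and (10) give

$$
\|(1-\tau)w+\tau g\|^2=(1-\tau)^2\|w\|^2+2\tau(1-\tau)\,w^\top g+\tau^2\|g\|^2\le\rho^2\|w\|^2.
$$

Together with (12), this proves (11).

**Induction.** Suppose $\|\tilde z_{t-1}-z_{t-1}^*\|\le R$, which holds for $t=1$ by assumption. By (8) and (9),

$$
\|\tilde z_{t-1}-z_t^*\|\le R+\sigma=\frac{\sigma+\kappa D}{1-\rho}\le\delta .
$$

Hence (11) and $\kappa\ge1$ yield $\|\tilde z_t-z_t^*\|\le\rho(R+\sigma)+\kappa D=R$. ∎
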